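\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmax}{argmax}

\title{Minimax Regret for Distributed Online Multi-Task Learning\\ with Periodic Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed online multi-task learning, $m$ workers learn $d$-dimensional models that are coupled by a nuclear norm. Yang and Li (2020) state a regret of $O(m\sqrt T)$ when the workers synchronize in each of the $T$ rounds, and $O(m\tau^{3/2}\sqrt T)$ when they synchronize every $\tau$ rounds. These guarantees have two weaknesses: 1) the optimal rate needs $\Omega(T)$ synchronizations; 2) the iterates are assumed to have bounded nuclear norm. We remove both. For $L$-Lipschitz losses, penalty weight $\lambda$, comparators of norm $R$ and $K$ scheduled synchronizations, we prove that the minimax regret is
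\[
\Theta\Big(RL\sqrt{mT}+\frac{\lambda RT}{K}\,n\ln\big(1+\sqrt{K/n}\big)\Big),
\qquad n=\min\{m,\,d,\,mL^2/\lambda^2\},
\]
with absolute constants, whenever $d\ge2$ and $m\ge3\lceil\lambda^2/L^2\rceil$. The period therefore enters additively, and $\Theta(\sqrt T\ln T)$ synchronizations are necessary and sufficient for $O(\sqrt T)$ regret. The algorithm extends to every connected network. When $\lambda\le L$, it is optimal on each of them for long horizons.
\end{abstract}

\section{Introduction}

Multi-task learning trains related models together, often by penalizing the nuclear norm of the matrix whose columns are the models~\cite{argyriou}. When the tasks receive streaming data at different sites, the losses are local but the penalty is global. The sites must then communicate, and each synchronization forces all of them to wait.

Yang and Li~\cite{yangli} proposed the primal-dual method DROM for this setting. Their main theorem states that, with one synchronization per round, the regret is at most
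\begin{equation}\label{eq:yl1}
m\sqrt T\,\big(D^2+(\kappa\beta+\lambda D)^2+(\rho+\lambda D)^2\big),
\end{equation}
provided that all iterates satisfy $\|W_t\|_*\le\rho/\lambda$. Here $\kappa\beta$ is a Lipschitz constant and $D$ bounds the diameter of the primal and dual variables. Their second theorem extends this to a network that communicates every $\tau$ rounds, with the bound
\begin{equation}\label{eq:yl2}
m\tau^{3/2}\sqrt T\,\big((D/\tau)^2+(\kappa\beta+\lambda D)^2+(\rho+\lambda D)^2\big).
\end{equation}

The best dependence on $\tau$ that we know of for this problem is $\sqrt{\tau T}$. It follows by running composite mirror descent~\cite{duchi} or regularized dual averaging~\cite{xiao} on mini-batches. A multiplicative price of this kind is typical of delayed feedback~\cite{weinberger,hsieh}, and the network enters multiplicatively in the near-optimal bounds for decentralized online learning of a common model~\cite{wan}. Lee, Nedi\'c and Raginsky~\cite{lee} let each agent control a block of a nonseparable objective, with communication in every round. Federated online learning~\cite{patel,sahu} allows periodic communication but has no coupling penalty. There, \cite{sahu} tolerates periods of order $T^{1/4}$ for smooth losses in a benign stochastic regime. Multi-task learning on graphs~\cite{achddou} measures relatedness by the variance of the comparators and charges no penalty to the learner. None of these results gives $O(\sqrt T)$ regret for our problem with $o(T)$ scheduled synchronizations.

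We determine how the regret depends on synchronization. Our contributions are the following.
\begin{enumerate}
\item We give a deterministic algorithm whose regret grows as $\sqrt T+\tau\ln(1+T/\tau)$ for nonsmooth adversarial losses, with no assumption on the iterates (Theorem~\ref{thm:upper}).
\item We prove a lower bound that matches it up to an absolute constant, including the logarithm. It holds for every fixed schedule and for unlimited message size (Theorem~\ref{thm:lower}).
\item On any connected network of diameter $\Delta$, the upper bound holds with $\tau\Delta$ in place of $\tau$. For $\lambda\le L$ it is tight once $T\ge n^3\tau\Delta$ (Theorem~\ref{thm:graph}).
\item We separate the regularized problem from the constrained one. An exact nuclear norm constraint forces regret of order $\sqrt{\tau T}$, while any constant slack restores an additive bound (Theorem~\ref{thm:constr}).
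\end{enumerate}

\section{Algorithm}

There are $m$ workers, one per task. In round $t$, worker $i$ chooses $w_t^i\in\R^d$, suffers $f_t^i(w_t^i)$, and observes a negative subgradient $g_t^i\in-\partial f_t^i(w_t^i)$. Let $W_t,G_t\in\R^{d\times m}$ have columns $w_t^i,g_t^i$, and let $F_t(W)=\sum_if_t^i(w^i)$ and $S_t=\sum_{s\le t}G_s$. We measure regret on the regularized objective that DROM is designed to minimize:
\begin{equation}\label{eq:regret}
\Reg_T=\sum_{t=1}^T\big(F_t(W_t)+\lambda\|W_t\|_*\big)-\min_{\|U\|_F\le R}\sum_{t=1}^T\big(F_t(U)+\lambda\|U\|_*\big).
\end{equation}
The comparator set contains every $U$ with $\|U\|_*\le R$, and every $U$ whose columns have norm at most $R/\sqrt m$. Yang and Li display their regret in constrained form and use the two formulations interchangeably. We treat the constrained form in Section~\ref{sec:constr}.

Our assumptions are:
\begin{itemize}
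\item Each $f_t^i$ is convex and $L$-Lipschitz, so $\|G_t\|_F\le L\sqrt m$.
\item $0<\lambda\le L\sqrt m$. For larger $\lambda$, playing $W_t=0$ has zero regret.
\item The parameters $T,R,L,\lambda$ and the communication schedule are fixed in advance.
\end{itemize}
The \emph{effective rank} is the real number
\[
n=\min\{m,\ d,\ mL^2/\lambda^2\}\ \ge 1 .
\]
Define the \emph{net gain} $N_t(W)=\ip{G_t}{W}-\lambda\|W\|_*$. By convexity,
\begin{equation}\label{eq:lin}
\Reg_T\le\max_{\|U\|_F\le R}\sum_{t=1}^T\big(N_t(U)-N_t(W_t)\big),
\end{equation}
with equality for linear losses. We write $\|\cdot\|_2$ for the spectral norm and $\|Y\|_Q^2=\tr(Y^\top QY)$. The \emph{polar factor} of a matrix $X$ with compact SVD $\sum_j\sigma_ju_jv_j^\top$ is $A=\sum_ju_jv_j^\top$. It satisfies $\|A\|_2\le1$, $\ip AX=\|X\|_*$ and $\|A\|_F^2=\rank X$.

\subsection{Adversarial Learning}

Our upper bounds hold for every gradient sequence, even if $f_t^i$ is chosen after $w_t^i$. They therefore cover the noise-resistant losses $\gamma_t^if_t^i$ of~\cite{yangli}, in which $f_t^i$ is $\beta$-Lipschitz and the weight $\gamma_t^i\in[0,\kappa]$ depends on $w_t^i$. For these losses take $L=\kappa\beta$.

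\begin{remark}\label{rem:ball}
Suppose that the models and the columns of the comparator must lie in the ball $\|w\|\le D$. A standard reduction~\cite{cutkosky} enforces this locally. When the algorithm proposes $w$ with $\|w\|>D$, put $e=w/\|w\|$, play $De$, observe $g$, and return $g'=g-\max\{\ip ge,0\}e$. Then $\|g'\|\le\|g\|$, and $\ip{g}{u-De}\le\ip{g'}{u-w}$ for all $\|u\|\le D$. Shrinking columns does not increase the nuclear norm. Hence our bounds on the right side of~\eqref{eq:lin} remain regret bounds.
\end{remark}

\subsection{Separable Optimization}

Between synchronizations no worker knows $\|W_t\|_*$. We replace it by an upper bound that is a sum over the workers. The bound is a version of the one-sided quadratic majorizer used in multi-task feature learning~\cite{argyriou} and iteratively reweighted least squares~\cite{fornasier,kummerle}.

\begin{lemma}\label{lem:major}
Let $X$ have polar factor $A$, let $\epsilon>0$, and let $\Omega=(XX^\top)^{1/2}+\epsilon I$. For every $W$,
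\[
\|W\|_*\le\ip AW+\tfrac12\|W-X\|_{\Omega^{-1}}^2+\epsilon\,(\rank W+\rank X).
\]
\end{lemma}

\begin{proof}
Let $A'$ be the polar factor of $W$, let $C=A'-A$, and let $\Omega_0=(XX^\top)^{1/2}$. Since $\Omega_0A=X$ and $\|A'\|_2\le1$,
\[
\|C\|_{\Omega_0}^2=\|A'\|_{\Omega_0}^2-2\ip{A'}X+\|X\|_*\le2\|X\|_*-2\ip{A'}X=-2\ip CX .
\]
Therefore
\[
\|W\|_*-\ip AW=\ip CX+\ip C{W-X}\le-\tfrac12\|C\|_{\Omega_0}^2+\tfrac12\|C\|_\Omega^2+\tfrac12\|W-X\|_{\Omega^{-1}}^2 .
\]
The first two terms on the right sum to $\frac\epsilon2\|C\|_F^2\le\epsilon(\|A'\|_F^2+\|A\|_F^2)$.
\end{proof}

\subsection{Spectral Regularization}

The server chooses the anchor $X$ by regularized dual averaging~\cite{xiao}. We design its regularizer to grow around $X$ at least as fast as $\tau$ rounds of the majorizer. A quadratic regularizer with this property costs order $\tau/\epsilon$. Balanced against the error $\epsilon T$ from Lemma~\ref{lem:major}, this gives $\sqrt{\tau T}$ again. We obtain the growth more cheaply from a logarithmic correction to the accumulated penalty, in the spirit of log-determinant regularization~\cite{christiano}.

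Fix the period $\tau\le T$, let $K=\lceil T/\tau\rceil$, and set
\begin{equation}\label{eq:params}
\eta=\frac{R}{3L\sqrt{mT}},\qquad b=\min\{n,\sqrt{nK}\},\qquad
\epsilon_t=\frac{R}{b+t/(8\tau)},\qquad \alpha=\frac1\eta+\frac{2\lambda\tau}{\epsilon_0}.
\end{equation}
Note that $b\ge1$, so $\epsilon_t\le\epsilon_0\le R$. For $\sigma\ge0$ define
\begin{equation}\label{eq:psi}
\psi_t(\sigma)=\frac\alpha2\sigma^2+\lambda\int_0^t\Big(\sigma-\frac{\sigma\epsilon_s}{2(\sigma+\epsilon_s)}\Big)ds
=\frac\alpha2\sigma^2+\lambda t\sigma-4\lambda R\tau\ln\frac{1+\sigma/\epsilon_t}{1+\sigma/\epsilon_0},
\end{equation}
and let $\Psi_t(W)=\sum_j\psi_t(\sigma_j(W))$. The function $\psi_t$ is strictly convex and $\psi_t'(0)=\lambda t/2$. Put
\[
x_t(s)=\argmax_{|y|\le R}\ \{sy-\psi_t(|y|)\}.
\]
This function is odd, and it vanishes exactly when $|s|\le\lambda t/2$. For $s>\lambda t/2$ it is found by solving the cubic equation $\psi_t'(y)=s$ and truncating at $R$. For a matrix with SVD $S=\sum_js_ju_jv_j^\top$, let $x_t(S)=\sum_jx_t(s_j)u_jv_j^\top$.

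\begin{lemma}\label{lem:growth}
Let $X=x_t(S)$, $\Omega=(XX^\top)^{1/2}+\epsilon_tI$ and $Q=\eta^{-1}I+\lambda\tau\Omega^{-1}$. For all $W$ with $\|W\|_2\le R$,
\[
\ip SW-\Psi_t(W)\le\ip SX-\Psi_t(X)-\tfrac12\|W-X\|_Q^2 .
\]
\end{lemma}

\begin{proof}
We first treat scalars. Let $\phi(\sigma)=\psi_t'(\sigma)-\lambda t/2$ for $\sigma\ge0$, that is,
\[
\phi(\sigma)=\alpha\sigma+\frac{\lambda t}2-4\lambda R\tau\Big(\frac1{\sigma+\epsilon_t}-\frac1{\sigma+\epsilon_0}\Big).
\]
Then $\phi(0)=0$, and $\phi$ is concave on $[0,\infty)$ because $\epsilon_t\le\epsilon_0$. Extend $\phi$ to an odd function. Let $\phi[x,y]$ be its difference quotient, or its derivative if $x=y$. We claim that
\begin{equation}\label{eq:slope}
\phi[x,y]\ge\omega(x):=\frac1\eta+\frac{2\lambda\tau}{|x|+\epsilon_t}\qquad\text{for }x,y\in[-R,R].
\end{equation}
For $x,y\ge0$, using $y+\epsilon_t\le y+\epsilon_0\le2R$,
\begin{align*}
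\phi[x,y]&=\alpha+4\lambda R\tau\Big(\frac1{(x+\epsilon_t)(y+\epsilon_t)}-\frac1{(x+\epsilon_0)(y+\epsilon_0)}\Big)\\
&\ge\alpha+\frac{4\lambda R\tau}{y+\epsilon_0}\Big(\frac1{x+\epsilon_t}-\frac1{x+\epsilon_0}\Big)
\ge\alpha+2\lambda\tau\Big(\frac1{x+\epsilon_t}-\frac1{\epsilon_0}\Big)=\omega(x).
\end{align*}
The case $x,y\le0$ is symmetric. For opposite signs, $\phi[x,y]$ is a weighted average of $\phi[0,|x|]$ and $\phi[0,|y|]$. By concavity both are at least $\phi[|x|,|y|]\ge\omega(x)$. This proves~\eqref{eq:slope}.

Now let $x=x_t(s)$ and $|y|\le R$. We have $\psi_t(|y|)=\frac{\lambda t}2|y|+\int_0^y\phi$, so the optimality of $x$ gives $(s-\phi(x))(y-x)\le\frac{\lambda t}2(|y|-|x|)$. By~\eqref{eq:slope}, $\int_x^y\phi\ge\phi(x)(y-x)+\frac12\omega(x)(y-x)^2$. Together these give
\begin{equation}\label{eq:scalar}
sy-\psi_t(|y|)\le sx-\psi_t(|x|)-\tfrac12\omega(x)(y-x)^2 .
\end{equation}

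We pass to matrices as in the usual proof of Klein's inequality. Let $\hat S=\left(\begin{smallmatrix}0&S\\S^\top&0\end{smallmatrix}\right)$, and define $\hat X,\hat W$ in the same way. Take full spectral decompositions $\hat S=\sum_is_ip_ip_i^\top$ and $\hat W=\sum_jy_jq_jq_j^\top$. Since $x_t$ is odd, $\hat X=\sum_ix_t(s_i)p_ip_i^\top$. Apply~\eqref{eq:scalar} to $(s_i,y_j)$ and sum with the doubly stochastic weights $\ip{p_i}{q_j}^2$. This gives
\[
2\ip SW-2\Psi_t(W)\le2\ip SX-2\Psi_t(X)-\tfrac12\tr\big(\omega(\hat X)(\hat W-\hat X)^2\big).
\]
The matrix $\omega(\hat X)$ is block diagonal. Its first block is $\eta^{-1}I+2\lambda\tau\Omega^{-1}$ and its second block is at least $\eta^{-1}I$. Hence the trace is at least $2\|W-X\|_Q^2$.
\end{proof}

\section{Distributed Learning}

Suppose that a server synchronizes the workers after every block of $\tau$ rounds. Algorithm~\ref{alg} alternates a central step with a block of local steps. We call it Local Anisotropic Dual Averaging (LADA).

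\begin{algorithm}[h]
\caption{LADA, with the parameters in~\eqref{eq:params}}\label{alg}
\begin{algorithmic}[1]
\State $S_0=0$
\For{$t=0,\tau,\dots,(K-1)\tau$}
\State \textbf{Central step:} compute $X=x_t(S_t)$, its polar factor $A$, and $\Omega=(XX^\top)^{1/2}+\epsilon_tI$
\State Let $P=I$ if $n=\min\{m,d\}$, and otherwise the orthogonal projector onto $\mathrm{range}(X)$
\State Send the columns $x^i,a^i$ and the factored matrices $\Omega,P$ to worker $i$, which sets $h_0^i=0$
\For{$s=1,\dots,\ell$, where $\ell=\min\{\tau,T-t\}$, at all workers in parallel}
\State \textbf{Local step:} with $Q_s=\eta^{-1}I+\lambda s\,\Omega^{-1}$, play $w_{t+s}^i=x^i+Q_s^{-1}Ph_{s-1}^i$
\State Observe $g_{t+s}^i$ and set $h_s^i=h_{s-1}^i+g_{t+s}^i-\lambda a^i$
\EndFor
\State Worker $i$ sends $\sum_{s\le\ell}g_{t+s}^i$, and the server forms $S_{t+\ell}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{itemize}
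\item \textbf{Model Variables.} The anchor $X$ and the dual variable $A$ stay fixed during a block. Only singular values of $S_t$ above $\lambda t/2$ contribute to $X$, and $\|S_t\|_F\le tL\sqrt m$. Hence
\begin{equation}\label{eq:rank}
r:=\rank X\le\min\{m,d,4mL^2/\lambda^2\}\le4n .
\end{equation}
\item \textbf{Local Update.} Each worker follows the regularized leader on its own term of the majorizer. It takes long steps along directions that the tasks already use and short steps elsewhere. A round costs $O(dn)$ operations, because $\Omega$ is a rank-$r$ perturbation of $\epsilon_tI$.
\item \textbf{Central Update.} The server computes one thin SVD per block. Per block, each worker sends $d$ numbers and receives $O(dn)$.
\end{itemize}

\begin{thm}\label{thm:upper}
For every loss sequence and every period $1\le\tau\le T$, with $K=\lceil T/\tau\rceil$, LADA satisfies
\[
\Reg_T\le3RL\sqrt{mT}+200\,\lambda R\,\tau\,n\ln\big(1+\sqrt{K/n}\big).
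\]
\end{thm}

\begin{proof}
Let $\Phi_t=\max_{\|W\|_2\le R}\{\ip{S_t}W-\Psi_t(W)\}$, so that $\Phi_0=0$. Since $\psi_T(\sigma)\le\frac\alpha2\sigma^2+\lambda T\sigma$, every $U$ with $\|U\|_F\le R$ satisfies
\begin{equation}\label{eq:comp}
\sum_{t=1}^TN_t(U)\le\Phi_T+\frac{R^2}{2\eta}+\lambda R\tau b .
\end{equation}
Fix the block of rounds $t+1,\dots,t+\ell$. Write $\epsilon=\epsilon_t$ and
\[
Z_s=G_{t+s}-\lambda A,\qquad H_s=\sum_{j\le s}Z_j,\qquad Y_s=Q_s^{-1}PH_{s-1},\qquad V_s=\tfrac12\|PH_s\|_{Q_s^{-1}}^2 .
\]
Then $W_{t+s}=X+Y_s$. The projector $P$ commutes with $\Omega$, so $PY_s=Y_s$. By~\eqref{eq:rank}, $\|Z_s\|_F\le L\sqrt m+\lambda\sqrt r\le3L\sqrt m$. For both choices of $P$ we have $\rank W_{t+s}\le4n$.

\emph{Gain of the workers.} Expanding $V_s$ gives
\[
V_s\le\tfrac12\|Y_s\|_{Q_s}^2+\ip{Z_s}{Y_s}+\tfrac\eta2\|Z_s\|_F^2 .
\]
The Fenchel--Young inequality gives
\[
V_{s-1}\ge\ip{PH_{s-1}}{Y_s}-\tfrac12\|Y_s\|_{Q_{s-1}}^2=\tfrac12\|Y_s\|_{Q_s}^2+\tfrac\lambda2\|Y_s\|_{\Omega^{-1}}^2 .
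\]
By Lemma~\ref{lem:major} and these two inequalities,
\begin{align*}
N_{t+s}(W_{t+s})&\ge\ip{Z_s}X+\ip{Z_s}{Y_s}-\tfrac\lambda2\|Y_s\|_{\Omega^{-1}}^2-8\lambda n\epsilon\\
&\ge\ip{Z_s}X+V_s-V_{s-1}-\tfrac92\eta mL^2-8\lambda n\epsilon .
\end{align*}
Since $V_0=0$, summing over the block yields
\begin{equation}\label{eq:gain}
\sum_{s=1}^\ell N_{t+s}(W_{t+s})\ge\ip{H_\ell}X+V_\ell-\tfrac92\eta mL^2\ell-8\lambda\ell n\epsilon .
\end{equation}

\emph{Growth of the potential.} At times after $t$, the integrand in~\eqref{eq:psi} is at least $\max\{0,\sigma-\epsilon/2\}$. Also $\ip AW\le\sum_{j\le r}\sigma_j(W)$ by von Neumann's trace inequality. Therefore
\[
\Psi_{t+\ell}(W)-\Psi_t(W)\ge\lambda\ell\big(\ip AW-2n\epsilon\big).
\]
Combine this with $S_{t+\ell}=S_t+H_\ell+\lambda\ell A$ and Lemma~\ref{lem:growth}:
\begin{align*}
\Phi_{t+\ell}-\Phi_t&\le\max_W\big\{\ip{H_\ell}W-\tfrac12\|W-X\|_{Q_\tau}^2\big\}+2\lambda\ell n\epsilon\\
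&=\ip{H_\ell}X+\tfrac12\|PH_\ell\|_{Q_\tau^{-1}}^2+\tfrac12\|(I-P)H_\ell\|_{Q_\tau^{-1}}^2+2\lambda\ell n\epsilon .
\end{align*}
The second term is at most $V_\ell$, since $Q_\ell\preceq Q_\tau$. The third term vanishes if $P=I$. Otherwise $mL^2=\lambda^2n$ and $(I-P)A=0$, so $\|(I-P)H_\ell\|_F^2\le\ell^2\lambda^2n$. On the range of $I-P$ we have $Q_\tau^{-1}\preceq\frac{\epsilon}{\lambda\tau}I$, so the third term is at most $\frac12\lambda\ell n\epsilon$. Comparing with~\eqref{eq:gain},
\begin{equation}\label{eq:block}
\Phi_{t+\ell}-\Phi_t\le\sum_{s=1}^\ell N_{t+s}(W_{t+s})+\tfrac92\eta mL^2\ell+\tfrac{21}2\lambda\tau n\epsilon_t .
\end{equation}

\emph{Summation.} As $b\ge1$,
\[
\sum_{k=0}^{K-1}\epsilon_{k\tau}\le\frac98\sum_{k=1}^K\frac R{b+k/8}\le9R\ln\Big(1+\frac K{8b}\Big).
\]
By \eqref{eq:lin}, \eqref{eq:comp} and \eqref{eq:block},
\[
\Reg_T\le\frac{R^2}{2\eta}+\frac92\eta mL^2T+\lambda R\tau\Big(b+95\,n\ln\Big(1+\frac K{8b}\Big)\Big).
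\]
The first two terms sum to $3RL\sqrt{mT}$. Put $y=\sqrt{K/n}$. Then $b=n\min\{1,y\}\le n\ln(1+y)/\ln2$. Also $K/b=\max\{y,y^2\}$, so $1+K/(8b)\le(1+y)^2$. The theorem follows.
\end{proof}

\begin{remark}
The term $V_\ell$ is the usual cost of a stale anchor, and it is the source of the factor $\sqrt\tau$ in mini-batching. It cancels in~\eqref{eq:block} because the local steps earn the same amount.
\end{remark}

\begin{remark}
Since $\lambda\sqrt n\le L\sqrt m$, the bound is always $O(RL\sqrt{m\tau T})$. It is $O(RL\sqrt{mT})$, the optimal centralized rate, for every $\tau\le\max\{1,\sqrt{T/n}/\ln(1+T)\}$. To compare with~\eqref{eq:yl1}, take $L=\kappa\beta$ and use Remark~\ref{rem:ball}. With $R=D\sqrt m$ the rate is $O(mD\kappa\beta\sqrt T)$, which is at most a constant times~\eqref{eq:yl1}. Against comparators with $\|U\|_*\le\rho/\lambda$, the factor $m$ becomes $\sqrt m$. In both cases $O(\sqrt{nT}\ln(1+T))$ synchronizations suffice.
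\end{remark}

Table~\ref{tab} compares the guarantees. For $\tau\ge\min\{m,d\}$, every machine in LADA spends $O(dm)$ amortized operations per round, and every worker exchanges $O(d)$ numbers per round on average. These are the budgets reported for DROM. The load is shared differently, however: a worker spends $O(dn)$ operations per round in LADA and only $O(d)$ in DROM.

\begin{table}[h]
\centering
\caption{Dependence on $T$ and $\tau$ when the other parameters are fixed.}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
Algorithm & Regret & Syncs for $O(\sqrt T)$ regret & Assumes $\|W_t\|_*$ bounded\\\hline\hline
DROM, DROM-D~\cite{yangli} & $\tau^{3/2}\sqrt T$ & $T$ & yes\\\hline
Mini-batched~\cite{duchi,xiao} & $\sqrt{\tau T}$ & $T$ & no\\\hline\hline
LADA & $\sqrt T+\tau\ln(1+T/\tau)$ & $\sqrt T\ln T$ & no\\\hline
\end{tabular}
\end{table}

\subsection{Optimality of the Regret}

A \emph{$K$-schedule} is a fixed partition of the $T$ rounds into at most $K$ intervals. The workers may exchange anything between intervals and nothing inside one. They may also share random bits.

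\begin{thm}\label{thm:lower}
Let $d\ge2$, $m\ge3\lceil\lambda^2/L^2\rceil$ and $1\le K\le T$. For every $K$-schedule and every randomized algorithm, some fixed sequence of linear $L$-Lipschitz losses gives
\[
\E\,\Reg_T\ge c\Big(RL\sqrt{mT}+\frac{\lambda RT}K\,n\ln\big(1+\sqrt{K/n}\big)\Big),
\]
where $c>0$ is an absolute constant. This holds even against comparators of rank at most one.
\end{thm}

Theorem~\ref{thm:upper} with $\tau=\lceil T/K\rceil$ matches this bound, which gives the minimax rate stated in the abstract. The rate is the same for comparators in the nuclear norm ball of radius $R$.

We use random losses $f_t^i(w)=-\ip{g_t^i}w$ with finite support, drawn independently of the algorithm. It then suffices to bound the expected regret of deterministic algorithms. The first lemma shows when the workers cannot profit.

\begin{lemma}\label{lem:nogain}
Fix a round $t$, and let $A$ be a random matrix with $\|A\|_2\le1$. Suppose that each $w_t^i$ is measurable with respect to a $\sigma$-field $\mathcal I^i$ such that $\E[g_t^i-\lambda a^i\mid\mathcal I^i]=0$. Then $\E N_t(W_t)\le0$.
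\end{lemma}

\begin{proof}
We have $N_t(W_t)\le\sum_i\ip{g_t^i-\lambda a^i}{w_t^i}$, and each term has mean zero.
\end{proof}

The second lemma builds a comparator that does profit. It uses orthogonal moves, as in the minimax strategies of~\cite{abernethy}. Let $q\ge1$ and $p=q+1\le d$. All gradients lie in the first $p$ coordinates, so we treat them as vectors in $\R^p$. Fix $J\in\R^{m\times p}$ with $J^\top J=I$. Fix $M\ge1$ disjoint \emph{windows} of $B$ consecutive rounds, and numbers $\theta,\delta>0$ with $\nu=\theta/\delta\ge1/4$. Put
\[
s_k=\frac{\nu}{8(k+\nu\sqrt M)},\qquad c_k=\sqrt{1-s_k^2},\qquad\text{so that}\quad\sum_{k=1}^Ms_k^2\le\frac1{64}.
\]
Let $\F_k$ be generated by everything drawn before window $k$. Define a walk on the unit sphere, starting from $u_1=e_1$, as follows. Given $\F_k$, list an orthonormal basis of $u_k^\perp$ and its negatives as $y_1,\dots,y_{2q}$. Draw $z_k$ uniformly from this list and set $u_{k+1}=c_ku_k+s_kz_k$. With $\Pi_k=I-u_ku_k^\top$,
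\[
\E[z_k\mid\F_k]=0,\qquad\E[z_kz_k^\top\mid\F_k]=\Pi_k/q .
\]

\begin{lemma}\label{lem:walk}
Suppose that $G_t=\lambda J^\top$ outside the windows, and that throughout window $k$
\[
G_tJ=\lambda\big(I-\delta\,\Pi_k+\zeta_ke_1^\top\big).
\]
Suppose also that $\zeta_k$ is $\F_{k+1}$-measurable and orthogonal to $u_k$, with
\[
\E[\zeta_k\mid\F_k]=0,\qquad\E[\ip{\zeta_k}{z_k}\mid\F_k]=\theta,\qquad\E[\ip{\zeta_k}{z_k}\ip{z_k}{e_1}\mid\F_k]\ge-\delta .
\]
Let $u=u_{M+1}$ and $U=Ru(Ju)^\top$. Then $\|U\|_*=\|U\|_F=R$ and
\[
\E\sum_{t=1}^TN_t(U)\ge\frac{\lambda RB\,\theta\nu}{160}\ln\Big(1+\frac{\sqrt M}\nu\Big).
\]
\end{lemma}

\begin{proof}
We have $N_t(U)=R(u^\top G_tJu-\lambda)$. This is zero outside the windows. In window $k$ it equals $\lambda R(\zeta_k^\top uu^\top e_1-\delta\,u^\top\Pi_ku)$. One step of the walk satisfies
\[
\E[u_{k+1}u_{k+1}^\top\mid\F_k]=(1-ps_k^2/q)\,u_ku_k^\top+(s_k^2/q)\,I .
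\]
By induction, with $\pi_k=\prod_{j=k}^M(1-ps_j^2/q)$,
\[
\E[uu^\top\mid\F_k]=\pi_ku_ku_k^\top+(1-\pi_k)I/p .
\]
Hence $\E[u^\top\Pi_ku]=(1-\pi_k)q/p\le\sum_{j\ge k}s_j^2$. Next condition on $\F_{k+1}$, and use $\E\zeta_k=0$ and $\zeta_k\perp u_k$:
\begin{align*}
\E[\zeta_k^\top uu^\top e_1]&=\pi_{k+1}s_k\,\E\big[\ip{\zeta_k}{z_k}\big(c_k\ip{u_k}{e_1}+s_k\ip{z_k}{e_1}\big)\big]\\
&\ge\pi_{k+1}s_k\Big(\theta\prod_{j\le k}c_j-\delta s_k\Big)\ge\frac\theta2s_k-\delta s_k^2 .
\end{align*}
Here we used $\E\ip{u_k}{e_1}=\prod_{j<k}c_j$ and $\pi_{k+1}\prod_{j\le k}c_j\ge1-2\sum_js_j^2\ge\frac12$. Since $\delta(k+1)s_k\le\theta/4$,
\[
\frac{\E\sum_tN_t(U)}{\lambda RB}\ge\sum_{k=1}^M\Big(\frac\theta2s_k-\delta(k+1)s_k^2\Big)\ge\frac{\theta\nu}{32}\sum_{k=1}^M\frac1{k+\nu\sqrt M}.
\]
As $\nu\sqrt M\ge\frac14$, we have $k+\nu\sqrt M\le5(k-1+\nu\sqrt M)$. The last sum is therefore at least $\frac15\ln(1+\sqrt M/\nu)$.
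\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove the two terms separately.

\emph{First term.} Let $A=e_1\mathbf 1^\top/\sqrt m$ and $G_t=(\lambda+\xi_t(L\sqrt m-\lambda))A$, with independent uniform signs $\xi_t$. The columns of $G_t$ have norm at most $L$. Lemma~\ref{lem:nogain}, with $\mathcal I^i$ generated by the earlier signs, gives $\E N_t(W_t)\le0$. By Khintchine's inequality, the better of the comparators $0$ and $RA$ has expected net gain
\[
R(L\sqrt m-\lambda)\,\E\max\Big\{0,\sum_t\xi_t\Big\}\ge R(L\sqrt m-\lambda)\sqrt{T/8}.
\]
This is $\Omega(RL\sqrt{mT})$ because $\lambda\le L\sqrt{m/3}$. The argument allows unlimited communication.

\emph{Second term.} Let $B=\lceil T/(2K)\rceil$, so $B\le T/K$. Pack each interval of the schedule with windows of length $B$. At most $K(B-1)\le T/2$ rounds are left over, so there are $M\ge K/2$ windows. Put
\[
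\mu=\lceil\lambda^2/L^2\rceil,\qquad q=\min\{d-1,\lfloor m/(3\mu)\rfloor\}.
\]
Then $q\ge1$ and $n/12\le q\le n$. Form $2q$ \emph{active} groups and $q$ \emph{passive} groups, all disjoint and of $\mu$ workers each. The first column of $J$ is the normalized indicator of all active workers. Its other columns are the normalized indicators of the passive groups.

In window $k$, write $z_k=y_\iota$ and draw an independent fair bit $\xi$. Define $E\in\R^{p\times m}$ as follows, with indices modulo $2q$. The column of a worker in active group $j$ is
\[
y_\iota/\sqrt{8\mu}\quad\text{if }\xi=1,\qquad\qquad y_{\iota+j}/\sqrt{8\mu}\quad\text{if }\xi=0 .
\]
All other columns are zero. Throughout the window, set
\[
G_t=\lambda\big(u_ku_k^\top J^\top+E\big),\qquad A=u_ku_k^\top J^\top+2(1-\xi)E .
\]
Outside the windows set $G_t=\lambda J^\top$ and $A=J^\top$. Every column of $G_t$ has norm at most $\lambda/\sqrt\mu\le L$.

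If $\xi=0$, then $EJ=0$ and $EE^\top=\Pi_k/4$, so $AA^\top=I$. If $\xi=1$, then $AA^\top=u_ku_k^\top$. Thus $\|A\|_2\le1$. Inside the window, the play of worker $i$ is determined by $\F_k$ and column $i$ of $E$. Given $\F_k$, that column is independent of $\xi$. Since $G_t-\lambda A=\lambda(2\xi-1)E$, Lemma~\ref{lem:nogain} gives $\E N_t(W_t)\le0$. Outside the windows the same holds because $G_t=\lambda A$.

Finally, $G_tJ=\lambda(I-\Pi_k+\zeta_ke_1^\top)$ with $\zeta_k=\xi\frac{\sqrt q}2z_k$. The conditions of Lemma~\ref{lem:walk} hold with $\delta=1$ and $\theta=\nu=\sqrt q/4$. The expected regret is therefore at least
\[
\frac{\lambda RBq}{2560}\ln\big(1+4\sqrt{M/q}\big)=\Omega\Big(\frac{\lambda RT}K\,n\ln\big(1+\sqrt{K/n}\big)\Big).\qedhere
\]
\end{proof}

\begin{remark}
Fix $m,d,\lambda,L,R$ as in Theorem~\ref{thm:lower}. Then $O(\sqrt T)$ regret is attainable with a $K$-schedule if and only if $K=\Omega(\sqrt T\ln T)$. Equal spacing is optimal up to a constant factor.
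\end{remark}

\section{Decentralized Periodic Communication}

Now remove the server. The workers are the vertices of a connected graph of diameter $\Delta\ge1$. After each round divisible by $\tau$, every worker sends one message to each neighbor, as in DROM-D~\cite{yangli}. The variant LADA-D makes three changes.
\begin{itemize}
\item \textbf{Longer Blocks.} A block has $\tau\Delta$ rounds, and $\tau\Delta$ replaces $\tau$ in all parameters.
\item \textbf{Forwarding.} When a block ends, each worker sends out its gradient sum, and the workers forward each sum once. After $\Delta$ exchanges, which is before the next block ends, every worker holds all $m$ sums and performs the central step itself. An edge carries $O(dm)$ numbers per block.
\item \textbf{Interleaving.} Following~\cite{weinberger}, two copies of LADA serve the odd and the even blocks. The messages of one copy travel while the other copy plays.
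\end{itemize}

\begin{thm}\label{thm:graph}
Fix any connected graph of diameter $\Delta$. Let $T\ge\tau\Delta$ and $K=\lceil T/(\tau\Delta)\rceil$. LADA-D satisfies
\[
\Reg_T\le6RL\sqrt{mT}+400\,\lambda R\,\tau\Delta\,n\ln\big(1+\sqrt{K/n}\big).
\]
If $m\ge3$, $d\ge2$ and $\lambda\le L$, then for every randomized algorithm on this graph some fixed loss sequence gives
\[
\E\,\Reg_T\ge c\Big(RL\sqrt{mT}+\lambda R\,\tau\Delta\,n\ln\big(1+\sqrt K/n\big)\Big),
\]
where $c>0$ is an absolute constant. The two bounds agree up to an absolute constant when $K\ge n^3$.
\end{thm}

\begin{proof}
Each copy runs for at most $T$ rounds and $K$ blocks. The proof of Theorem~\ref{thm:upper} applies unchanged to such a shorter run. Adding the two bounds gives the upper bound.

The first term of the lower bound was proved in Theorem~\ref{thm:lower}. For the second, take two vertices at distance $\Delta$. Every vertex is at distance at least $\lceil\Delta/2\rceil$ from one of them. So one of them, $i_0$, is that far from at least $\lceil m/2\rceil$ vertices. Choose $p=\min\{d,\lceil m/2\rceil\}\ge2$ of these, $i_1,\dots,i_p$, and let $q=p-1$. As $n=\min\{m,d\}$ here, $n/4\le q\le n$.

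Use consecutive windows of length $B=\tau\lceil\Delta/2\rceil$, starting at round $1$. There are $M=\lfloor T/B\rfloor\ge K/2$ of them. Only $\lceil\Delta/2\rceil-1$ exchanges occur strictly inside a window. Hence nothing that $i_0$ observes in a window reaches $i_1,\dots,i_p$ during that window.

Let $v_j\in\R^m$ be the coordinate vector of worker $i_j$, and put
\[
J=\Big[\frac{v_0+v_1}{\sqrt2},\,v_2,\dots,v_p\Big],\qquad\bar v=\frac{v_0-v_1}{\sqrt2}.
\]
In window $k$ let
\[
A=(I-z_kz_k^\top)J^\top+z_k\bar v^\top,\qquad\bar A=\E[A\mid\F_k]=(I-\Pi_k/q)J^\top .
\]
Since $J^\top\bar v=0$, we have $AA^\top=I$. Let $G_t/\lambda$ be $\bar A$ with its column $i_0$ replaced by that of $A$. Outside the windows let $G_t=\lambda J^\top$ and $A=J^\top$. All columns of $G_t$ have norm at most $\lambda\le L$.

The matrix $G_t-\lambda A$ vanishes outside the columns $i_1,\dots,i_p$. On those columns it has mean zero given $\F_k$, and the plays of those workers are $\F_k$-measurable. Lemma~\ref{lem:nogain} gives $\E N_t(W_t)\le0$.

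Because $v_0^\top J=e_1^\top/\sqrt2$,
\[
G_tJ=\lambda\big(I-\Pi_k/q+\zeta_ke_1^\top\big),\qquad
\zeta_k=\frac{(A-\bar A)v_0}{\sqrt2}=\tfrac12\big(z_k+(\Pi_k/q-z_kz_k^\top)e_1\big).
\]
The vector $\zeta_k$ is orthogonal to $u_k$ and has conditional mean zero. Moreover $\ip{\zeta_k}{z_k}=\frac12\big(1-(1-1/q)\ip{z_k}{e_1}\big)$ and $\E[\ip{z_k}{e_1}^2\mid\F_k]\le1/q$. So Lemma~\ref{lem:walk} applies with $\theta=1/2$, $\delta=1/q$ and $\nu=q/2$. The expected regret is at least
\[
\frac{\lambda RBq}{640}\ln\big(1+2\sqrt M/q\big)=\Omega\big(\lambda R\,\tau\Delta\,n\ln(1+\sqrt K/n)\big).
\]
If $K\ge n^3$, then $\ln(1+\sqrt K/n)\ge\ln(1+K^{1/6})\ge\frac13\ln(1+\sqrt K)$. This proves the last claim.
\end{proof}

\begin{remark}
Take $L=\kappa\beta$ and $R=\min\{D\sqrt m,\rho/\lambda\}$. Since $n,\Delta\le m$, the upper bound is $O(mD\kappa\beta\sqrt T+m\rho\sqrt{\tau T})$ on every connected graph. For $D\ge1$, as when the dual columns range over the unit ball, this is at most a constant times~\eqref{eq:yl2}. In contrast to~\eqref{eq:yl2}, the coefficient of $\sqrt T$ in Theorem~\ref{thm:graph} does not depend on $\tau$.
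\end{remark}

\section{Constrained Formulation}\label{sec:constr}

We return to the server model with period $\tau\le T$ and consider the regret without the penalty,
\[
\Reg_T^{\,c}=\sum_{t=1}^TF_t(W_t)-\min_{\|U\|_*\le R}\sum_{t=1}^TF_t(U).
\]
The learner must now keep $\|W_t\|_*$ bounded, since otherwise independent gradient descent would suffice.

\begin{thm}\label{thm:constr}
(i) For every $\delta>0$, a deterministic algorithm keeps $\|W_t\|_*\le(1+\delta)R$ in all rounds and has $\Reg_T^{\,c}\le RL\sqrt{mT}+RLm\tau/(2\delta)$.

(ii) If $m,d\ge2$, every algorithm that always keeps $\|W_t\|_*\le R$ has worst-case expected regret $\Omega(RL\sqrt{m\tau T})$.
\end{thm}

\begin{proof}
(i) Let $\eta=\min\{R/(L\sqrt{mT}),\,\delta R/(Lm\tau)\}$ and
\[
\Phi(S)=\max_{\|X\|_*\le R}\Big\{\ip SX-\frac{\|X\|_F^2}{2\eta}\Big\}.
\]
For the block after round $t$, the server distributes the maximizer $X$ for $S_t$. With $H_s=S_{t+s}-S_t$, the workers play $W_{t+s}=X+\eta H_{s-1}$. The nuclear norm is at most the sum of the column norms, so $\|W_{t+s}\|_*\le R+\eta Lm\tau\le(1+\delta)R$. By strong concavity,
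\[
\Phi(S_{t+\ell})-\Phi(S_t)\le\ip{H_\ell}X+\frac\eta2\|H_\ell\|_F^2
=\sum_{s=1}^\ell\Big(\ip{G_{t+s}}{W_{t+s}}+\frac\eta2\|G_{t+s}\|_F^2\Big).
\]
Summing over the blocks gives $\Reg_T^{\,c}\le R^2/(2\eta)+\eta mL^2T/2$, which implies the claim.

(ii) Take two disjoint groups of $\mu=\lfloor m/2\rfloor$ workers, with normalized indicators $v_1,v_2$. In each of the $M=\lfloor T/\tau\rfloor$ full blocks, draw independent fair bits $\xi_1,\xi_2$ and use linear losses with
\[
G_t=L\sqrt\mu\,(\xi_1e_1v_1^\top+\xi_2e_2v_2^\top).
\]
Use zero losses afterwards. Fix a deterministic algorithm and the earlier blocks. Then $\ip{e_jv_j^\top}{W_t}$ is a function $y_j(\xi_j)$ of $\xi_j$ alone. Feasibility in the outcome $\xi_1=\xi_2=1$ forces $y_1(1)+y_2(1)\le R$. Hence $\E\ip{G_t}{W_t}\le RL\sqrt\mu/2$.

The better of the comparators $Re_jv_j^\top$ gains $RL\sqrt\mu\,\tau$ times the maximum of two independent $\mathrm{Binomial}(M,\frac12)$ variables. By Khintchine's inequality this maximum has mean at least $M/2+\sqrt M/4$. The expected regret is therefore at least $RL\tau\sqrt{\mu M}/4$.
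\end{proof}

\begin{remark}
Mini-batched projected gradient descent attains the rate in (ii). At $\tau=\sqrt T$, with the other parameters fixed as in Theorem~\ref{thm:lower}, the minimax regret is thus $\Theta(\sqrt T\ln T)$ with the penalty and $\Theta(T^{3/4})$ with the exact constraint. The two formulations are not interchangeable under periodic communication.
\end{remark}

\section{Conclusion}

We determined the minimax regret of nuclear norm regularized online multi-task learning under scheduled synchronization, up to absolute constants. Local steps on a separable majorizer, together with a logarithmic correction at the server, make the cost of the period additive. The optimal rate then needs $\Theta(\sqrt T\ln T)$ synchronizations in place of $T$. Our lower bounds do not cover schedules that are triggered by the data or hidden from the adversary. We also leave open the exact rate on general graphs when $T<n^3\tau\Delta$, and whether a local step can be done in $O(d)$ time.

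\end{document}
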